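\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}

\title{\bf The Exponential Worst-Case Price of a Long Window in Policy Evaluation for Stochastic LQ Control with Multiplicative Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}
In discrete-time stochastic linear quadratic control, a feedback gain can be evaluated from records that contain the initial state, accumulated cost and final state of a window of $l$ steps. With exact expectations the choice of $l$ is immaterial. We determine its effect on the sample size. For systems with i.i.d.\ coefficients, kurtosis at most $\beta\ge3$ and normalized value matrix at most $\kappa I$, the minimax number of on-policy records for relative accuracy $\varepsilon$ is $\beta^l\kappa^2/\varepsilon^2$. This holds up to factors polynomial in $\beta$ and the dimension $n$, when $n>2l$, $\kappa\ge6(l+1)$ and $\varepsilon\le1/12$. For scalar Gaussian noise, with $n$ and $\kappa$ polynomial in $l$, policy iteration with sample averages and exact improvement steps has a sharp worst-case threshold at $(e^{2-\gamma}/2)^{l+o(l)}$ paths, where $\gamma$ is Euler's constant. Above it, the method reaches a nearly optimal gain through stabilizing iterates with high probability. Below it, the first update can destroy mean-square stability. For a fixed irreducible Gaussian closed loop, we also find the exact exponent of the sample size needed by averaging.

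\section{Introduction}

Reinforcement learning (RL) replaces calculations on a model by averages over observed trajectories. One of its oldest design questions is how much of a trajectory should enter each equation. Temporal difference methods \cite{sutton} use a single step, Monte Carlo methods use the whole return, and multi-step methods lie in between. Cheikhi and Russo \cite{cheikhi} quantified the advantage of temporal differences for finite Markov chains, and Duan and Wainwright \cite{duan} analyzed multi-step methods. With bounded rewards, the variance of an $l$-step return is $O(l^2)$. Exponential dependence on $l$ is usually associated with off-policy importance weights; see Liu et al.\ \cite{liu}.

In linear quadratic (LQ) control, Vrabie et al.\ \cite{vrabie} replaced the Lyapunov equation of policy iteration by a Bellman identity over a time window. N.~Li et al.\ \cite{nli} developed this idea for It\^o systems. H.~Li, L.~Q.~Li, X.~Li and Z.~Zhang \cite{source} treated discrete-time systems with Gaussian multiplicative noises. They showed that the iterates are stabilizing and convergent, and they list the freedom to use any window among the merits of the method. Their theorems concern exact expectations, while their implementation uses averages over $L$ paths. How large $L$ must be is left open.

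Several finite-sample results are close to this question. For additive noises, Krauth et al.\ \cite{krauth} analyzed approximate policy iteration, and Tu and Recht \cite{tu} found polynomial gaps between model-based and model-free methods. For multiplicative noises, Xing et al.\ \cite{xing} and Coppens and Patrinos \cite{coppens} identified the model from observed transitions. Gravell et al.\ \cite{gravell} analyzed policy gradient with long rollouts. Their sample bound depends on an almost sure bound for the ratio of realized to expected cost, which Gaussian noise does not provide. Recent work has addressed the construction of initial stabilizers \cite{cao} and regime switching \cite{zhang}. To our knowledge, neither the growth of the sample size with the window nor a lower bound valid for all estimators based on window records has been established.

This paper proves the following results.

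(1) For i.i.d.\ coefficients of kurtosis at most $\beta\ge3$, the minimax number of on-policy window records is $\beta^l\kappa^2/\varepsilon^2$, up to polynomial factors in $n$ and $\beta$. Here $\varepsilon$ is a small relative error, and the dimension $n$ and value bound $\kappa$ are at least fixed multiples of $l$. The estimator of \cite{source} attains this rate (Theorem \ref{t3}).

(2) For the Gaussian model of \cite{source}, with $n$ and $\kappa$ polynomial in $l$, sampled policy iteration has a worst-case threshold at
\[
\log L=hl+O(\sqrt{l\log l}),\qquad h=2-\gamma-\log2,\qquad e^h=2.074\ldots
\]
Above the threshold, stability and near-optimality hold with high probability. Below it, there are systems on which the first update is destabilizing with probability tending to one (Theorems \ref{t1} and \ref{t2}).

(3) In dimension proportional to $l$, every estimator needs exponentially many on-policy records in the worst case, even if the noise is standard Gaussian and only one column of one matrix is unknown. Since one-step windows need polynomially many, temporal difference and Monte Carlo evaluation are exponentially separated (Theorem \ref{t4}).

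(4) For a fixed irreducible Gaussian closed loop, the exponent of the sample size needed by averaging is given by an explicit formula in the moment Lyapunov exponents (Theorem \ref{t5}).

The underlying probabilistic mechanism is classical. Random products have power tails (Kesten \cite{kesten}). An average of random exponentials misses its mean until the sample size passes an entropy threshold (Derrida \cite{derrida}, Ben Arous et al.\ \cite{benarous}, Chatterjee and Diaconis \cite{chatterjee}). Ableidinger et al.\ \cite{ableidinger} discussed the resulting difficulty in simulating second moments. What we add is the worst case over systems, the consequences for stability, and lower bounds that hold for all estimators, even when they may restart the system at any state.

Section 2 states the problem. Section 3 locates the threshold of sampled policy iteration, and Section 4 proves the lower bounds for arbitrary estimators. Section 5 treats a fixed system. Section 6 works out two examples, and Section 7 concludes.

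Notation: A prime denotes transposition, $|\cdot|$ the Euclidean norm and $\|\cdot\|$ the operator norm. Symmetric matrices are ordered by semidefiniteness, and $\|X\|_P=\|P^{-1/2}XP^{-1/2}\|$. The standard basis vectors are $e_i$. For a random variable $Y$, we write $\|Y\|_s=(\E|Y|^s)^{1/s}$, and $\overline Y$ is the average of $L$ independent copies.

\section{Problem Statement}

Let $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$ obey
\begin{equation}\label{sys}
x_{t+1}=A_tx_t+B_tu_t,
\end{equation}
where the pairs $(A_t,B_t)$ are i.i.d.\ with finite fourth moments. The \emph{Gaussian model} is the case studied in \cite{source}:
\begin{equation}\label{gauss}
A_t=A+w_tC,\qquad B_t=B+w_tD,\qquad w_t\sim N(0,1).
\end{equation}
The cost is $\E\sum_{t\ge0}[x_t'Qx_t+2u_t'Sx_t+u_t'Ru_t]$.

\begin{definition}
For $1<s\le2$, let $\beta_s$ be the least number in $[1,\infty)$ such that $\E|Y|^{2s}\le\beta_s(\E Y^2)^s$ for every $Y=v'(A_0x+B_0u)$ with deterministic $v,x,u$. We call $\beta_2$ the kurtosis of the system.
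\end{definition}

\begin{definition}
A gain $K$ is a stabilizer if $\E|x_t|^2\to0$ under $u_t=Kx_t$ for every initial state.
\end{definition}

The next assumption is in force throughout. It is the positivity assumption of \cite{source}, after rescaling the cost.

\begin{assumption}\label{a1}
$R>0$ and $Q-S'R^{-1}S\ge I$.
\end{assumption}

For a gain $K$, put $M_t=A_t+B_tK$ and
\[
Q_K=Q+K'S+S'K+K'RK\ge I,\qquad \cL_K(X)=\E[M_0'XM_0],\qquad \cT_K(X)=Q_K+\cL_K(X).
\]
For $X\ge0$, completion of squares shows that $\cT_K(X)$ has a least value $\cR(X)$, attained at
\begin{equation}\label{greedy}
K(X)=-(R+\E[B_0'XB_0])^{-1}(S+\E[B_0'XA_0]).
\end{equation}
We use the following standard facts; see \cite{dekoning,source}.

\begin{lemma}\label{l1}
A gain $K$ is a stabilizer if and only if $X-\cL_K(X)>0$ for some $X>0$. In that case $\cL_K$ has spectral radius less than one, and the cost from $\xi$ is $\xi'P_K\xi$, where $P_K=\sum_{t\ge0}\cL_K^t(Q_K)$. If a stabilizer exists, there is a stabilizer $K^*$ whose value matrix $P^*$ satisfies $\cR(P^*)=P^*$ and $P^*\le P_K$ for all stabilizers $K$.
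\end{lemma}

\begin{definition}
A record of length $l\ge1$ from $\xi$ is the triple $(\xi,J,x_l)$ obtained by running \eqref{sys} with $x_0=\xi$ and $u_t=Kx_t$, where $J=\sum_{t<l}x_t'Q_Kx_t$. A symmetric matrix $X$ is $\varepsilon$-accurate if $(1-\varepsilon)P_K\le X\le(1+\varepsilon)P_K$.
\end{definition}

A record contains exactly the quantities in the Bellman identity
\begin{equation}\label{bell}
\xi'P_K\xi=\E T_\xi,\qquad T_\xi:=J+x_l'P_Kx_l.
\end{equation}
Our $l$ is the $l+1$ of \cite{source}.

\begin{problem}
As a function of $l$, how many records are needed to evaluate a stabilizer accurately, and how many are needed for policy iteration to preserve stability and approach $P^*$?
\end{problem}

\section{Reinforcement Learning with Finitely Many Paths}

In this section we analyze the sampled form of the first algorithm of \cite{source}. It needs $n(n+1)/2$ initial states, for which we take
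\[
\Xi=\{e_i:1\le i\le n\}\cup\{e_i+e_j:i<j\}.
\]
As in \cite{source}, the improvement step uses the exact coefficients in \eqref{greedy}. All error therefore comes from evaluation.

\begin{center}
\begin{tabular}{p{0.92\textwidth}}
\toprule
\textbf{Algorithm 1} \emph{Sampled policy iteration with window $l$}\\
\midrule
1: \textbf{Input:} a stabilizer $K^{(0)}$ and integers $l,L\ge1$. For $i=0,1,\ldots$, repeat 2--4.\\
2: Collect $L$ fresh independent records of $K^{(i)}$ from each $\xi\in\Xi$.\\
3: \textbf{Evaluation:} find the symmetric matrix $X$ with\\
\hfil$\xi'X\xi-\overline{x_l'Xx_l}=\overline J\quad\text{for all }\xi\in\Xi.\qquad(*)$\hfil\\
4: \textbf{Improvement:} set $K^{(i+1)}=K(X)$.\\
\bottomrule
\end{tabular}
\end{center}

We say that the evaluation \emph{succeeds at level $\varepsilon$} if $(*)$ has a unique solution and this solution is $\varepsilon$-accurate.

\begin{lemma}\label{l2}
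Let $K$ be a stabilizer, $1<s\le2$, $0<\varepsilon\le1$ and $m_s=\max_{\xi\in\Xi}\|T_\xi\|_s$. The evaluation fails at level $\varepsilon$ with probability at most $(32n^5m_s/\varepsilon)^sL^{1-s}$.
\end{lemma}

\begin{proof}
Write $P=P_K$ and $\cL=\cL_K$. For numbers $(z_\xi)_{\xi\in\Xi}$, let $\mathcal I(z)$ be the symmetric matrix whose quadratic form equals $z_\xi$ at $\xi$. Polarization gives $\|\mathcal I(z)\|\le2n\sum_\xi|z_\xi|$. Put
\[
\widehat{\cL}(Y)=\mathcal I\big(\overline{x_l'Yx_l}\big),\qquad Z=\mathcal I\big(\overline{T_\xi}-\E T_\xi\big),\qquad \mathcal G=\sum_{j\ge0}\cL^{jl}.
\]
By \eqref{bell}, $X=P+U$ solves $(*)$ if and only if $U-\widehat{\cL}(U)=Z$, that is,
\begin{equation}\label{fix}
U=\mathcal G\big[Z+(\widehat{\cL}-\cL^l)U\big].
\end{equation}
The map $\mathcal G$ preserves order and $\mathcal G(I)\le P$. Hence $\|\mathcal GY\|_P\le\|Y\|$.

For records from $\xi$, let $y=P^{1/2}x_l$ and $D_\xi=\sum_{a,b}|\overline{y_ay_b}-\E y_ay_b|$. Set
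\[
\Delta=2n\sum_{\xi\in\Xi}\big(D_\xi+|\overline{T_\xi}-\E T_\xi|\big).
\]
Then $\|Z\|\le\Delta$ and $\|(\widehat{\cL}-\cL^l)U\|\le\Delta\|U\|_P$. If $\Delta\le\varepsilon/2$, the right side of \eqref{fix} is a contraction, and its fixed point satisfies $\|U\|_P\le2\Delta\le\varepsilon$.

The von Bahr--Esseen inequality \cite{bahr} states that $\E|\sum Y_k|^s\le2\sum\E|Y_k|^s$ for independent centered variables and $1\le s\le2$. Since $|y_ay_b|\le T_\xi$, each of the at most $2n^4$ centered averages in $\Delta$ has $s$-norm at most $4m_sL^{1/s-1}$. Thus $\|\Delta\|_s\le16n^5m_sL^{1/s-1}$, and Markov's inequality finishes the proof.
\end{proof}

For a standard Gaussian $w$, let $\mu_s=\E|w|^{2s}=2^s\Gamma(s+\frac12)/\Gamma(\frac12)$, and let $\psi=\Gamma'/\Gamma$. The function $\log\mu_s$ vanishes at $s=1$, where its derivative is $\log2+\psi(\frac32)=h$. Its second derivative $\psi'(s+\frac12)$ is at most $\pi^2/6$ for $s\ge\frac12$. Therefore
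\begin{equation}\label{mu}
\log\mu_{1+u}\le hu+u^2\qquad(u\ge-\tfrac12).
\end{equation}

\begin{lemma}\label{l3}
Let $K$ be a stabilizer with $P_K\le\kappa I$, and let $1<s\le2$ and $0<\varepsilon\le1$. The evaluation fails at level $\varepsilon$ with probability at most
\begin{equation}\label{fail}
(128n^5l\kappa/\varepsilon)^s\,\beta_s^l\,L^{1-s}.
\end{equation}
In the Gaussian model, $\beta_s\le\mu_s$ for all $A,B,C,D$.
\end{lemma}

\begin{proof}
Let $V_t=x_t'P_Kx_t$. Given $x_t$, apply Minkowski's inequality to the squared coordinates of $P_K^{1/2}x_{t+1}$. This yields
\[
\E[V_{t+1}^s\mid x_t]\le\beta_s\big(\E[V_{t+1}\mid x_t]\big)^s\le\beta_sV_t^s.
\]
Since $T_\xi\le\sum_{t\le l}V_t$ and $V_0\le2\kappa$, we have $m_s\le4l\kappa\beta_s^{l/s}$. Lemma \ref{l2} now gives \eqref{fail}.

In the Gaussian model it suffices, by scaling, to show that $\E|a+w|^{2s}\le\mu_s(1+a^2)^s$. Let $f(v)=\E|\sqrt v+w|^{2s}$. The variable $(\sqrt v+w)^2$ is chi-square with $1+2j$ degrees of freedom, where $j$ is Poisson with mean $v/2$. Thus $f(v)=2^s\E b_j$ with $b_j=\Gamma(j+\frac12+s)/\Gamma(j+\frac12)$. We have
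\[
b_{j+2}-2b_{j+1}+b_j=s(s-1)\frac{\Gamma(j+\frac12+s)}{\Gamma(j+\frac52)}\ge0,
\]
so $f$ is convex. For an independent copy $\tilde w$ of $w$, Jensen's inequality gives
\[
f(a^2)\le\E f(a^2\tilde w^2)=\E|a\tilde w+w|^{2s}=\mu_s(1+a^2)^s.\qedhere
\]
\end{proof}

We can now give a finite-sample form of the stability and convergence theorems of \cite{source}.

\begin{theorem}\label{t1}
Let $K^{(0)}$ be a stabilizer with $P_{K^{(0)}}\le\kappa I$, and let $\varepsilon,\delta\in(0,1)$. Put
\[
i_*=\lceil2\kappa\log(2\kappa/\varepsilon)\rceil,\qquad H=\frac{i_*}{\delta}\Big(\frac{2^{14}n^5l\kappa^5}{\varepsilon}\Big)^2.
\]
Suppose that $L\ge H\beta_2^l$, or that the model is Gaussian and
\begin{equation}\label{enough}
\log L\ge hl+2\sqrt{l\log H}+\log H.
\end{equation}
Then, with probability at least $1-\delta$, the gains $K^{(1)},\ldots,K^{(i_*)}$ are stabilizers and $P_{K^{(i_*)}}\le(1+\varepsilon)P^*$.
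\end{theorem}

\begin{proof}
Step 1: One accurate iteration.

Note that $I\le P^*\le\kappa I$. Let $K$ be a stabilizer with $P:=P_K\le(1+\eta)P^*$, where $0\le\eta\le\kappa$. Then $P\le2\kappa^2I$. Let $X$ be $\varepsilon_1$-accurate with $\varepsilon_1=\varepsilon/(48\kappa^3)$. Put $K^+=K(X)$ and $W=\cR(P)$, so that $I\le W\le P$. By monotonicity,
\[
\cT_{K^+}(W)\le\cT_{K^+}(P)\le\frac{\cR(X)}{1-\varepsilon_1}\le\frac{1+\varepsilon_1}{1-\varepsilon_1}W\le W+\theta Q_{K^+},
\qquad\theta:=6\kappa^2\varepsilon_1=\frac{\varepsilon}{8\kappa}.
\]
Hence $W-\cL_{K^+}(W)\ge(1-\theta)Q_{K^+}$. By Lemma \ref{l1}, $K^+$ is a stabilizer and $(1-\theta)P_{K^+}\le W$. Moreover,
\begin{equation}\label{contract}
W\le\cT_{K^*}((1+\eta)P^*)=(1+\eta)P^*-\eta Q_{K^*}\le(1+\eta-\eta/\kappa)P^*.
\end{equation}
Using $(1-\theta)^{-1}\le1+2\theta$, we obtain $P_{K^+}\le(1+\eta^+)P^*$, where
\[
\eta^+=\Big(1-\frac1{2\kappa}\Big)\eta+\frac{\varepsilon}{4\kappa}\le\kappa.
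\]
Starting from $\eta=\kappa$, a run of $i_*$ such iterations gives $\eta\le\kappa e^{-i_*/(2\kappa)}+\varepsilon/2\le\varepsilon$.

Step 2: All evaluations are accurate.

Apply \eqref{fail} with $2\kappa^2$ and $\varepsilon_1$ in place of $\kappa$ and $\varepsilon$. Given the success of the earlier evaluations, the next one fails with probability at most $(\delta/i_*)H\beta_s^lL^{1-s}$. If $L\ge H\beta_2^l$, take $s=2$. Under \eqref{enough}, take $s=1+u$ with $u=\min\{1,\sqrt{(\log H)/l}\}$. Then $\log L\ge hl+ul+u^{-1}\log H$, so \eqref{mu} gives $H\mu_s^lL^{1-s}\le1$. In both cases a union bound completes the proof.
\end{proof}

To show that $h$ cannot be lowered, we introduce two Gaussian systems $\Sigma_a$ and $\Sigma_b$ with one input. Fix an integer $d\ge2$ and $\lambda>0$. The $n=2d+1$ coordinates are labelled $o,z,g,a_1,\ldots,a_{d-1},b_1,\ldots,b_{d-1}$. In both systems,
\begin{equation}\label{chain}
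\begin{gathered}
x^z_{t+1}=\lambda(x^o_t-u_t),\qquad x^g_{t+1}=u_t,\qquad x^o_{t+1}=2w_tx^{a_{d-1}}_t,\\
x^{a_{j+1}}_{t+1}=w_tx^{a_j}_t,\qquad x^{b_{j+1}}_{t+1}=w_tx^{b_j}_t\qquad(1\le j\le d-2).
\end{gathered}
\end{equation}
The pair $(x^{a_1}_{t+1},x^{b_1}_{t+1})$ equals $(w_tx^g_t,0)$ in $\Sigma_a$ and $(0,w_tx^g_t)$ in $\Sigma_b$. Thus the input avoids an immediate cost at $z$ by sending the state through the gate $g$ into a chain. Chain $a$ returns it to $o$ amplified, and chain $b$ discards it. Take $Q=I$, $R=1$, $S=0$ and $K^{(0)}=0$.

Under $K^{(0)}$ we have $x_t=0$ for $t\ge d+2$. Each transition sends distinct basis vectors to multiples of distinct basis vectors, or to zero. Hence, for $l\ge d+2$, the window cost satisfies $J(\xi)=\sum_i\xi_i^2J(e_i)$ on every noise path. Only $J(e_g)$ depends on the system. With $\Pi_t=(w_0\cdots w_{t-1})^2$ and $\Pi_0=1$,
\begin{equation}\label{returns}
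J_b(e_g)=\sum_{t<d}\Pi_t,\qquad J_a(e_g)=\sum_{t<d}\Pi_t+4(1+\lambda^2)\Pi_d.
\end{equation}
In both systems $P_{K^{(0)}}$ is diagonal and at most $(d+4+4\lambda^2)I$.

\begin{theorem}\label{t2}
Apply Algorithm 1 to $\Sigma_a$ with $d=l-2$ and $\lambda=d^2$, so that $n<2l$ and $P_{K^{(0)}}\le5l^4I$. If
\[
\log L\le hl-5\sqrt{l\log l},
\]
then the probability that $K^{(1)}$ is defined and is not a stabilizer tends to one as $l\to\infty$.
\end{theorem}

\begin{proof}
For large $l$, we have $\log L\le hd-4\sqrt{d\log d}$ and $u:=2\sqrt{(\log d)/d}\le\frac12$. Subadditivity of $y\mapsto y^{1-u}$ and \eqref{mu} give
\begin{equation}\label{frac}
\E\big(\overline{\Pi_d}\big)^{1-u}\le L^u\mu_{1-u}^d\le\exp\big(u(\log L-hd)+du^2\big)\le d^{-4}.
\end{equation}
So $\overline{\Pi_d}\le d^{-3}$ with probability at least $1-1/d$. The average of $\sum_{t<d}\Pi_t$ has mean $d$, and is at most $d^{3/2}$ with probability at least $1-d^{-1/2}$. By \eqref{returns}, $\overline{J_a(e_g)}/\lambda\to0$ in probability.

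Since $x_l=0$, equation $(*)$ reads $\xi'X\xi=\overline J$. At $e_z$, $e_g$ and $e_g+e_z$ it gives
\[
X_{zz}=1,\qquad X_{gg}=Y_1,\qquad X_{gz}=(Y_2-Y_1)/2,
\]
where $Y_1,Y_2$ are copies of $\overline{J_a(e_g)}$. Here $A=\lambda e_ze_o'$, $B=e_g-\lambda e_z$ and $D=0$. Therefore $K^{(1)}=ke_o'$, where
\begin{equation}\label{k}
k=\frac{\lambda^2-\lambda X_{gz}}{1+X_{gg}-2\lambda X_{gz}+\lambda^2}\longrightarrow1\quad\text{in probability}.
\end{equation}
Under the gain $ke_o'$, starting from $e_o$, we have $\E(x^o_{j(d+1)})^2=(4k^2)^j$. This gain is not a stabilizer if $|k|\ge\frac12$.
\end{proof}

\begin{remark}
If $n,\kappa,1/\varepsilon,1/\delta$ are polynomial in $l$, the right side of \eqref{enough} is $hl+O(\sqrt{l\log l})$. Theorems \ref{t1} and \ref{t2} therefore match. The failure is hard to see in simulation. One passage around the loop multiplies the state by $2k$ times $d$ Gaussians, and the logarithm of the modulus of this factor has negative mean for large $d$. So the trajectories of the destabilizing gain tend to zero almost surely.
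\end{remark}

\section{Lower Bounds for Unknown and Partially Unknown System Models}

One might hope to remove the exponential factor by a robust mean estimator, by fitting a model, or by choosing better initial states. In this section we show that in the worst case none of these can do so.

A \emph{procedure} is given the weights and a stabilizer $K$. It requests a fixed number of records of $K$, choosing each initial state in $\mathbb R^n$ from the earlier records and its own randomness. Let $N^*=N^*(n,l,\kappa,\beta,\varepsilon)$ be the least number of records with which some procedure returns an $\varepsilon$-accurate matrix with probability at least $3/4$, for every system \eqref{sys} with $\beta_2\le\beta$ and $P_K\le\kappa I$.

Both proofs below use the two-point method \cite{tsybakov}. Placing the unknown parameter at the end of a long chain would not work, because the procedure could start there. We place it at a gate that preserves the norm, so that its effect is delayed from every initial state.

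\begin{theorem}\label{t3}
Let $\beta\ge3$, $l\ge1$, $n>2l$, $\kappa\ge6(l+1)$ and $0<\varepsilon\le1/12$. Then
\[
\frac{1}{4608\,\beta l^4}\cdot\frac{\beta^l\kappa^2}{\varepsilon^2}\ \le\ N^*\ \le\ 2^{17}n^{12}l^2\cdot\frac{\beta^l\kappa^2}{\varepsilon^2}.
\]
The estimator $(*)$ achieves the upper bound. The lower bound remains true if each record also lists its $l$ stage costs.
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{fail} with $s=2$ and $|\Xi|\le n^2$.

Step 1: Two admissible systems.

Take $B_t=0$, $K=0$, $Q=I$, $S=0$ and $\theta=3(l+1)/\kappa\le\frac12$. Label $2l+1$ coordinates $g,a_1,\ldots,a_l,b_1,\ldots,b_l$. Let $\zeta_t$ take each of the values $\pm\sqrt\beta$ with probability $1/(2\beta)$, and be zero otherwise. Independently, let $\nu_t$ take each of the values $\pm e_{a_1}$ with probability $q/2$, and each of $\pm e_{b_1}$ with probability $(1-q)/2$. Define
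\[
A_te_g=\nu_t,\qquad A_te_{a_j}=\zeta_te_{a_{j+1}},\quad A_te_{b_j}=\zeta_te_{b_{j+1}}\ \ (j<l),\qquad A_te_{a_l}=\sqrt{2(1-\theta)}\,\zeta_te_g,
\]
and let $A_t$ annihilate the other basis vectors. We compare
\[
q_0=\tfrac12\qquad\text{and}\qquad q_1=\tfrac12-4\varepsilon\theta\ge\tfrac13.
\]

Every $v'A_tx$ is a sum $Y_1+Y_2$ of independent symmetric variables, a multiple of $v'\nu_t$ and a multiple of $\zeta_t$. Their kurtoses are at most $3$ and $\beta$. If their variances are $v_1,v_2$, then
\[
\E(Y_1+Y_2)^4\le3v_1^2+6v_1v_2+\beta v_2^2\le\beta(v_1+v_2)^2.
\]
So $\beta_2\le\beta$.

Each $A_t$ sends distinct basis vectors to multiples of distinct basis vectors, or to zero. The value matrix is therefore diagonal, and its entry at $g$ is
\[
p(q)=\frac{l+1}{1-2q(1-\theta)}\le\frac\kappa3.
\]
Every other entry is at most $l+2p(q)\le\kappa$. Both systems thus belong to the class. Finally, $p(q_0)/p(q_1)=1+8\varepsilon(1-\theta)>(1+\varepsilon)/(1-\varepsilon)$, so no matrix is $\varepsilon$-accurate for both.

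Step 2: The information in a record.

Follow one initial basis vector through the window. It passes the gate at most once, and after that it cannot get beyond the end of a chain within the window. Its norm at each time up to $l$ is therefore determined by $\zeta=(\zeta_0,\ldots,\zeta_{l-1})$. So all stage costs are functions of $(\xi,\zeta)$.

Moreover, unless it is annihilated, each basis vector is multiplied by at least $l-1$ of the $\zeta_t$. Hence $x_l=0$ outside the event $\mathcal E$ that at most one $\zeta_t$ vanishes. We have $\Prob(\mathcal E)\le l\beta^{1-l}$.

For each request, reveal $\zeta$ to the procedure, and on $\mathcal E$ also reveal $\nu_0,\ldots,\nu_{l-1}$. These data determine the record and the stage costs from any initial state, and they are i.i.d.\ across requests. Their Kullback--Leibler divergence under $q_1$ relative to $q_0$ is at most
\[
l\beta^{1-l}\cdot l\cdot4(q_1-q_0)^2=64\,l^2\beta^{1-l}\varepsilon^2\theta^2.
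\]
A successful procedure tests $q_0$ against $q_1$ with both errors at most $\frac14$. By Pinsker's inequality, the total divergence must be at least $\frac12$. Since $\theta\le6l/\kappa$, the lower bound follows.
\end{proof}

We next return to the Gaussian model. The systems $\Sigma_a$ and $\Sigma_b$ share $A$, $B$ and $D=0$, and differ in one column of $C$. When $D=0$, formula \eqref{greedy} does not involve $C$, so Algorithm 1 can be run without knowing which system is present.

\begin{theorem}\label{t4}
Consider $\Sigma_a$ and $\Sigma_b$ with $\lambda=20\sqrt d$, so that $n=2d+1$ and $P_{K^{(0)}}\le1603\,dI$. Let $l\ge d+2$. Suppose that a procedure uses $N$ records of $K^{(0)}=0$ and, with probability at least $3/4$ on each system, performs one of the following tasks (the same on both):
\begin{itemize}
\item[(i)] it returns a $\frac12$-accurate value matrix;
\item[(ii)] it returns a stabilizer $K$ with $P_K\le2P^*$.
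\end{itemize}
Then
\[
N\ge\frac{(\pi/2)^{(d-1)/2}}{84\sqrt d}.
\]
If instead $w_t$ takes the values $0,\sqrt3,-\sqrt3$ with probabilities $\frac23,\frac16,\frac16$, which preserves its first five moments, then $N\ge3^d/2$.
\end{theorem}

\begin{proof}
Step 1: No answer is correct for both systems.

For (i), the values at $e_g$ are $d$ and $1601d+4$, by \eqref{returns}.

For (ii), let $k=Ke_o$. From $e_o$, the next state is $x_1=ke_g+\lambda(1-k)e_z$. In $\Sigma_b$, the stabilizer $e_o'$ has cost $d+2\le2d$ from $e_o$. So (ii) forces $\lambda^2(1-k)^2\le4d$, and hence $k\ge0.9$.

In $\Sigma_a$, the map $\cR$ preserves diagonal matrices. By \eqref{contract} and monotonicity, $\cR^j(P_{K^{(0)}})\to P^*$, so $P^*$ is diagonal. Reading $P^*=\cR(P^*)$ along chain $a$ gives $P^*_{gg}=d+4P^*_{oo}$. If $K$ is a stabilizer with $k\ge0.9$, then
\[
e_o'P_Ke_o\ge x_1'P^*x_1\ge0.81\cdot4P^*_{oo}>2P^*_{oo}.
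\]
Thus (ii) fails in $\Sigma_a$. For either task, the two laws of the procedure's data must have total variation distance at least $\frac12$.

Step 2: The records are close.

Always $x_l=0$. If $\xi_g=0$, the two records coincide. Otherwise condition on $w_1,w_2,\ldots$. By \eqref{chain} and \eqref{returns},
\[
J_b=U+w_0^2V,\qquad J_a=U+w_0^2(V+V'),
\]
where $U$ is deterministic, $V\ge\xi_g^2$, and $V'=4(1+\lambda^2)\xi_g^2(w_1\cdots w_{d-1})^2$. The density of $N(0,V+V')$ is at least $\sqrt{V/(V+V')}$ times that of $N(0,V)$. The conditional total variation distance is therefore at most $1-\sqrt{V/(V+V')}\le\sqrt{V'/V}$.

Since $\E|w|=\sqrt{2/\pi}$, the records from any $\xi$ are at distance at most
\[
2\sqrt{1+\lambda^2}\,(2/\pi)^{(d-1)/2}\le42\sqrt d\,(2/\pi)^{(d-1)/2}.
\]
For the three-point noise, \eqref{returns} bounds the distance by $\Prob(\Pi_d\ne0)=3^{-d}$. Couple the two runs until their records first differ. The distance after $N$ adaptive requests is then at most $N$ times the bound for one request, and Step 1 gives the result.
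\end{proof}

\begin{remark}
Theorem \ref{t4} holds however large $l$ is, so it covers Monte Carlo evaluation from complete returns. With $l=1$, Lemma \ref{l3} evaluates the same gains from polynomially many records. Both lower bounds concern on-policy records. They do not apply to a learner that sees the intermediate states or experiments with other gains.
\end{remark}

\section{The Sample Size for a Fixed System}

The preceding lower bounds let the dimension grow with the window. We now fix a Gaussian system and a stabilizer $K$, and let $\varepsilon\to0$. Put $F=A+BK$, $G=C+DK$ and $\Phi_t=M_{t-1}\cdots M_0$, with $\Phi_0=I$.

\begin{assumption}\label{a2}
$G\ne0$, and the only subspaces invariant under both $F$ and $G$ are $\{0\}$ and $\mathbb R^n$.
\end{assumption}

By submultiplicativity, the moment Lyapunov exponent
\[
\Lambda(s)=\lim_{t\to\infty}\frac1t\log\E\|\Phi_t\|^{2s}=\inf_{t\ge1}\frac1t\log\E\|\Phi_t\|^{2s}
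\]
exists. It is convex, and $\Lambda(1)<0$. With $\Lambda_+=\max(\Lambda,0)$ and the convention $\infty\cdot0=0$, define
\begin{equation}\label{r}
r(\tau)=\inf_{1<s\le2}\frac{s+\tau\Lambda_+(s)}{s-1},\qquad0\le\tau\le\infty.
\end{equation}

\begin{theorem}\label{t5}
Let Assumption \ref{a2} hold. As $\varepsilon\to0$, suppose that
\[
\frac{l}{\log(1/\varepsilon)}\to\tau\in[0,\infty],\qquad\frac{\log L}{\log(1/\varepsilon)}\to\rho\in(0,\infty).
\]
The probability that the evaluation $(*)$ succeeds at level $\varepsilon$ tends to $1$ if $\rho>r(\tau)$, and to $0$ if $\rho<r(\tau)$.
\end{theorem}

\begin{proof}
Step 1: The case $\rho>r(\tau)$.

Choose $s\in(1,2]$ with $\rho(s-1)>s+\tau\Lambda_+(s)$. If $\tau=\infty$, convexity allows us to decrease $s$ slightly so that also $\Lambda(s)<0$. Since
\[
m_s\le2\|P_K\|\sum_{t\le l}\big(\E\|\Phi_t\|^{2s}\big)^{1/s},
\]
we have $m_s^s\le\varepsilon^{-\tau\Lambda_+(s)-o(1)}$. By Lemma \ref{l2}, the failure probability tends to zero.

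Step 2: Reduction of the converse to a tail bound.

Choose a basis vector $\xi$ with $G\xi\ne0$. Put $T=T_\xi$ and $p_0=\xi'P_K\xi$, and note that $T\ge\max_{t\le l}|x_t|^2$. On success, $(*)$ gives $|\overline T-p_0|\le\varepsilon(p_0+\overline T)$. For $\varepsilon\le\frac12$, this implies $|\overline T-p_0|\le4\varepsilon p_0$.

Suppose that $\Prob(T\ge2p_0+2y)\ge p$, where $y>0$ and $0<p\le\frac12$. Since $\Prob(T\le2p_0)\ge\frac12$, the variable $T$ lies in any interval of length $y$ with probability at most $1-p$. The Kolmogorov--Rogozin inequality \cite{rogozin} then states that a sum of $L$ independent copies lies in any such interval with probability at most $c_0(Lp)^{-1/2}$, with $c_0$ absolute. Covering an interval of length $8L\varepsilon p_0$ gives
\begin{equation}\label{anti}
\Prob(\text{success})\le c_0(Lp)^{-1/2}+8c_0p_0\Big(\frac{L\varepsilon^2}{y^2p}\Big)^{1/2}.
\end{equation}
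Because $T\ge|x_1|^2$ and $G\xi\ne0$, we may take $y=1$ with $p$ independent of $l$. This settles the case $\rho<2$. From now on let $2\le\rho<r(\tau)$. Since $r(0)=2$, we have $\tau>0$.

Step 3: Large excursions can be concatenated.

This is a probabilistic form of Feng's argument for irreducible matrix products \cite{feng}. Let $\pi(k,y)=\Prob(\|\Phi_k\|^2\ge y)$. We claim that there is $c\in(0,1)$ such that, for all $k\ge1$, $y>0$ and unit vectors $x$,
\begin{equation}\label{block}
\max_{0\le j<n}\Prob\big(|\Phi_{k+j}x|^2\ge cy\big)\ge c\,\pi(k,y).
\end{equation}
By Assumption \ref{a2}, the vectors $Wx$, where $W$ runs over words in $F,G$ of length less than $n$, span $\mathbb R^n$. For unit vectors $x,v$, it follows that
\[
\sum_{j<n}\E(v'\Phi_jx)^2=\sum_W(v'Wx)^2>0.
\]
Compactness and the Paley--Zygmund inequality give $c_1\in(0,1)$ with $\sum_{j<n}\Prob((v'\Phi_jx)^2\ge c_1)\ge c_1$, uniformly in $x,v$. Take $v$ to be a top right singular vector of an independent copy $\Psi$ of $\Phi_k$. Then $|\Psi\Phi_jx|\ge\|\Psi\|\,|v'\Phi_jx|$, and $\Psi\Phi_j$ has the law of $\Phi_{k+j}$. This proves \eqref{block} with $c=c_1/n$.

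Let $\mathcal C\subset\mathbb R^2$ be the set of finite sums
\[
(a,\varphi)=\sum_i\frac{\sigma_i}{k_i+n}\Big(\log(cy_i),\,-\log\big(c\,\pi(k_i,y_i)\big)\Big),\qquad\sigma_i\ge0,\quad\sum_i\sigma_i<\tau,\quad\pi(k_i,y_i)>0.
\]
This set is convex, contains the origin, and has $\varphi\ge0$. Given such a sum, run $\lfloor\sigma_i\log(1/\varepsilon)/(k_i+n)\rfloor$ blocks of type $i$ for each $i$. At the start of each block, choose $j$ in \eqref{block} from the current direction of the state. For small $\varepsilon$ the total time is at most $l$. By the strong Markov property,
\begin{equation}\label{tail}
\Prob(T\ge c_2\varepsilon^{-a})\ge\varepsilon^\varphi,
\end{equation}
where $c_2>0$ does not depend on $\varepsilon$.

Step 4: Choice of the excursion.

We first show that
\begin{equation}\label{support}
\sup_{\mathcal C}(sa-\varphi)\ge\tau\Lambda_+(s)\qquad(1<s\le2).
\end{equation}
Only the case $\Lambda(s)>0$ needs proof. Choose $b>0$ with $\E\|M_0\|^6\le e^b$, so that $\pi(k,y)\le e^{bk}y^{-3}$. Splitting the integral at $1$ and $e^{bk}$ gives
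\[
e^{k\Lambda(s)}\le\int_0^\infty sy^{s-1}\pi(k,y)\,dy\le3+2bk\sup_{y>0}y^s\pi(k,y).
\]
Using a single block type and letting $k\to\infty$ proves \eqref{support}.

We claim that some point of $\mathcal C$ satisfies
\begin{equation}\label{want}
\varphi<\rho,\qquad\varphi-2a<2-\rho.
\end{equation}
Otherwise, by separation of convex sets, there is $\theta\in[0,1]$ such that
\[
\theta(\varphi-\rho)+(1-\theta)(\varphi-2a-2+\rho)\ge0\quad\text{on }\mathcal C.
\]
With $s=2(1-\theta)$, this says $sa-\varphi\le\rho(s-1)-s$. Evaluating at the origin forces $s>1$. Then \eqref{support} gives $\rho\ge r(\tau)$, a contradiction.

A point satisfying \eqref{want} has $a>0$, because $\rho\ge2$ and $\varphi\ge0$. By \eqref{tail}, for small $\varepsilon$ we may take $y=c_2\varepsilon^{-a}/4$ and $p=\varepsilon^\varphi/2$ in \eqref{anti}. The two inequalities in \eqref{want} make its two terms tend to zero.
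\end{proof}

\begin{remark}\label{phases}
If $\Lambda(2)\le0$, then $r\equiv2$. Otherwise $\Lambda$ has a unique zero $\alpha\in(1,2)$, the exponent familiar from \cite{kesten}. On $[\alpha,2]$, the derivative of the ratio in \eqref{r} has the sign of $\tau[(s-1)\Lambda'(s)-\Lambda(s)]-1$, which is nondecreasing in $s$. With one-sided derivatives at the endpoints, it follows that
\[
r(\tau)=2+\tau\Lambda(2)\quad\text{for }\tau\le\frac1{\Lambda'(2)-\Lambda(2)},\qquad
r(\tau)=\frac{\alpha}{\alpha-1}\quad\text{for }\tau\ge\frac1{(\alpha-1)\Lambda'(\alpha)}.
\]
Between these values the minimizing $s$ moves from $2$ to $\alpha$. This parallels the Gaussian and stable regimes for scalar random exponentials \cite{benarous}.
\end{remark}

\section{Examples}

The numbers in this section come from the formulas above, not from simulation.

\subsection{Example 1}

Consider $x_{t+1}=x_t+u_t+\sigma w_tx_t$ with $0<\sigma<1$, $Q=R=1$, $S=0$ and $K=-1$. Then $P_K=2/(1-\sigma^2)$ and $\Lambda(s)=s\log\sigma^2+\log\mu_s$.

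For $\sigma=(\pi/8)^{1/6}$ we have $\alpha=3/2$. Remark \ref{phases} gives $r(\tau)\approx2+0.475\,\tau$ for $\tau\le1.64$, and $r(\tau)=3$ for $\tau\ge2.49$.

As $\sigma\uparrow1$, we have $\alpha-1\sim(1-\sigma^2)/h$, and so $r(\infty)\sim h/(1-\sigma^2)$. At $\sigma^2=0.99$, averaging needs $\varepsilon^{-2+o(1)}$ paths with a fixed window. With very long windows the exponent $2$ becomes about $73$.

\subsection{Example 2}

The experiments in \cite{source} use windows of about $200$ steps, on systems different from ours. For $l=200$, the leading factor $e^{hl}$ in the threshold exceeds $10^{63}$.

Take $\Sigma_a$ with $d=198$, $\lambda=d^2$ and any $L\le10^{12}$. The first inequality in \eqref{frac}, with $u=\frac12$, gives $\E(\overline{\Pi_d})^{1/2}<10^{-13}$. Hence $\overline{\Pi_d}\le10^{-20}$ with probability at least $0.999$, although its mean is $1$. By Markov's inequality, both $Y_1$ and $Y_2$ are at most $100d+1$ with probability at least $0.97$. In that event $|X_{gz}|\le0.26\lambda$, and \eqref{k} gives $k>0.8$. So even with $10^{12}$ paths per initial state, the first update destroys mean-square stability with probability at least $0.97$.

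\section{Conclusion}

Under multiplicative noises, the window length has no effect on exact policy iteration, but it has an exponential effect on the worst-case sample size. For systems of kurtosis at most $\beta\ge3$, with dimension and value bound at least fixed multiples of the window, the minimax base is $\beta$. For Gaussian noise and problem sizes polynomial in the window, sampled policy iteration has base $e^{2-\gamma}/2$, and the fixed-system exponent is given by \eqref{r} in the irreducible case. Short windows avoid the exponential factor.

Two questions remain open. In the Gaussian model, we have only placed the best base over all estimators between $\sqrt{\pi/2}$ and $e^{2-\gamma}/2$. We have also not determined the minimax sample size when the window is much longer than the dimension.

\end{document}
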